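# Gaussian Variational Code Length = Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Is Gaussian mean-field variational inference an inherently wasteful way to compress data with a neural network? We prove that it is not. In a looped Transformer with a standard normal prior, the best mean-field code for any dataset of $n$ examples exceeds the shortest two-part program code by only $O(\log n)$. If only the posterior means are trained, the excess is $O(\sqrt{n\log n})$ under a suitable prior scale, and no architecture does better. These two bounds use exponentially many position biases, but training the means achieves excess $o(n)$ with any superlinear number of weights, and cannot do so with a linear number. The proof stores a program in the sparsity pattern of the posterior mean: a spike that is just visible among $M$ noisy weights costs about $\ln M$ nats, which is the information in its location. For looped networks, this rules out two of the three explanations that Blier and Ollivier proposed for the inefficiency of variational codes, leaving only optimization.

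## 1. Introduction

Variational inference entered deep learning as a compression scheme (Hinton & van Camp, 1993). Given a prior $p$ and a posterior $q$ over the weights, the labels of a dataset can be transmitted at a cost of $\mathrm{KL}(q\|p)$ plus the expected log loss. Usually both distributions are Gaussian with independent coordinates (Graves, 2011; Blundell et al., 2015). The same two terms appear in PAC-Bayes certificates (Dziugaite & Roy, 2017).

In practice, this scheme compresses badly. On MNIST, Blier & Ollivier (2018) found it more than five times longer than a *prequential* code, which encodes each label with a model trained on the preceding examples. They posed the cause as an open problem and listed three candidates:

1. The optimizer may fail to find the best Gaussian posterior.
2. Every Gaussian posterior may be far from the true posterior.
3. The exact Bayesian code may itself be longer than the prequential code.

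Are the last two obstacles real? To find out, we compare the globally optimal Gaussian code with the shortest two-part program code for a dataset $S$,
$$C(S)=\min_f\,\big[K(f)\ln 2+L_S(f)\big].$$
Here $K(f)$ is the Kolmogorov complexity of a predictor and $L_S(f)$ is its total loss, which we assume is bounded per example. We call the worst-case excess over $C(S)$ the *redundancy*. We write $\rho_n^{\rm diag}$ when posterior means and variances are learned, and $\rho_n^{\rm shift}$ when only the means are learned. The second case amounts to training with weight noise and weight decay.

**Theorem 1.** *There is a looped Transformer architecture of constant width, with relative position biases of radius $R$, and a constant $c$, such that the following hold under the prior $\mathcal N(0,\sigma^2I)$ as $n\to\infty$.*

- **(a)** *If $\sigma=1$ and $R\ge2^{cn}$, then $\rho_n^{\rm diag}=O(\log n)$.*
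- **(b)** *If $\sigma=(\ln n)^{-2}$ and $R\ge2^{cn}$, then $\rho_n^{\rm shift}=O(\sqrt{n\log n})$.*
- **(c)** *If $\sigma=(\ln n)^{-2}$ and $R/n\to\infty$, then $\rho_n^{\rm shift}=o(n)$.*

*Conversely, every architecture with $N$ weights and an independent Gaussian prior has*
$$\rho_n^{\rm diag}=\Omega(\log\log n),\qquad \rho_n^{\rm shift}=\Omega\Big(\sqrt{n\log n}+\min\{n,\,n^2/N\}\Big).$$

The key idea comes from Mușat (2026), who stores a program in the *locations* of non-zero weights and lets a looped network read and execute it. His weights are noiseless, so a non-zero entry has constant cost while carrying logarithmically many bits. Gaussian noise changes the price. To stand out among $M$ standard Gaussians, a weight needs a mean of about $\sqrt{2\ln M}$. This adds $\ln M$ to the divergence, while the other $M-1$ weights stay at the prior and add nothing. Thus the divergence charges for a sparsity pattern what the pattern is worth.

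Theorem 1 answers the question above for looped networks. On data from any source with an $O(\log n)$-bit description, the optimal mean-field posterior in (a) has expected divergence $O(\log n)$ from the true posterior. When the labels come from a random teacher, its expected code length is also within $O(\log n)$ of the best prequential code. These statements concern global optima. They do not cover the feedforward networks in the experiments of Blier and Ollivier.

**Paper Overview.** Section 2 covers earlier work, and Sections 3 and 4 set up the model. Section 5 proves the lower bounds. Section 6 turns programs into posteriors, and Section 7 completes Theorem 1. We derive generalization bounds in Section 8 and compare with Bayesian and prequential codes in Section 9. Section 10 obtains redundancy $o(n)$ with ordinary weight matrices in place of position biases. Section 11 discusses the results.

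## 2. Related Work

### 2.1 Mean-Field Inference

Foong et al. (2020) and Farquhar et al. (2020) study which predictive distributions a mean-field network can represent. Representation alone does not control the code length, since the divergence from the prior may be large. Indeed, Coker et al. (2022) prove that the optimal mean-field posterior ignores the data in very wide networks with odd activations. For linear regression, Mukherjee & Sen (2022) give conditions under which product posteriors recover the log evidence to leading order. We obtain such a guarantee for a Turing-universal network, using only Gaussian posteriors.

### 2.2 Kolmogorov Complexity of Neural Nets

The closest result is due to Shaw et al. (2026), who construct variational codes for Transformers that reach the two-part benchmark up to an additive constant. They store the program in a table of prompt embeddings. Their priors are learned Gaussian *mixtures*, and their posteriors approximate point masses on the relevant weights. We use a fixed normal prior and plain Gaussian posteriors. For this standard choice, we show that constant redundancy is impossible and logarithmic redundancy is achievable.

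Mușat (2026) proves that the minimum squared weight norm of a constant-precision looped Transformer is asymptotically proportional to $K/\log K$. He deduces that weight decay compresses optimally to leading order, provided its coefficient is calibrated to the task. We adapt his architecture, his sparse storage of programs, and his matrix reader. Our weights are real and noisy, and the coefficient of the divergence is always one.

### 2.3 Coding Under Gaussian Noise

Signalling through the location of a spike is known as pulse-position modulation, and its energy efficiency is classical (Golay, 1949; Verdú, 1990). We combine it with an outer code, following Forney (1966). Our lower bound for learned means adapts standard channel converses. In particular, its square-root term is analogous to the one found by Polyanskiy et al. (2011). In our setting the decoder also consists of noisy weights, and its cost counts toward the code length. To stabilize it we use saturation, as in the automata simulations of Omlin & Giles (1996).

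## 3. Looped Transformer with Real Weights

We follow the model of Mușat (2026), with real weights, an MLP bias, a separate radius for each head, and simplified tie-breaking and readout.

### 3.1 Input

For $x\in\{0,1\}^*$, the initial context is $\mathtt{BOS}\;x\;\mathtt{EOS}$, with positions numbered from zero. A learned embedding maps the token at position $j$ to a vector $X_j$.

### 3.2 Transformer Block

There are three attention heads. For head $h$ and position $j$, let $i_h(j)$ be the leftmost position $i$ of the context that maximizes
$$(\mathbf K_hX_i)^\top(\mathbf Q_hX_j)+P_h(i-j).$$
The bias $P_h(r)$ is a learned scalar for $|r|\le R_h$ and is zero otherwise. One step computes
$$Y_j=X_j+\sum_{h=1}^3\mathbf O_h\mathbf V_hX_{i_h(j)},\qquad X_j^+=Y_j+\mathbf W_{\rm out}\,\mathrm{ReLU}(\mathbf W_{\rm in}Y_j+\mathbf b),$$
and appends the embedding of a token $\mathtt{EXT}$.

We take $R_1=R_2=1$ and $R_3=R$. We call $P=P_3$ the *table* and all other weights the *controller*. The widths are constant, so there are $2R+O(1)$ weights. We allow $R=\infty$, with posteriors that differ from the prior in finitely many coordinates. In that case, Theorem 1(a) concerns a single Bayesian network for all $n$.

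### 3.3 Output

After each step, a learned matrix maps $X_0^+$ to four scores. The first maximal score selects an action: emit 0, emit 1, wait, or halt. We write $F_w(x)$ for the string emitted by the network with weights $w$, and $F_w(x)=\bot$ if it never halts.

## 4. Formal Definition

A *dataset of size $n$* is a list $S$ of $n$ pairs $(x_i,y_i)$ with $y_i\in\{0,1\}$ and $|x_i|\le n^\alpha$, where $\alpha\ge1$ is fixed. A *predictor* is a map $f:\{0,1\}^*\to\{0,1\}^*\cup\{\bot\}$. Fix an optimal prefix-free universal machine $U$. Then $K(f)$ is the length of the shortest program $\pi$ with $U(\pi,\cdot)=f$, where $\bot$ stands for not halting.

Fix a computable loss $\ell(y,o)\in[0,B]$, and put $L_S(f)=\sum_i\ell(y_i,f(x_i))$. For the lower bounds, we assume that each label $y$ has a best output $o_y$ and that no output is nearly best for both labels:
$$\beta:=\inf_o\,[\ell(0,o)+\ell(1,o)]-\ell(0,o_0)-\ell(1,o_1)>0.$$

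The main example is the *clipped log loss*. Outputs encode rational probabilities in $[\epsilon_0,1-\epsilon_0]$ for a fixed rational $\epsilon_0\in(0,\frac12)$. Missing or malformed outputs cost $B=\ln(1/\epsilon_0)$. Throughout, constants may depend on $\alpha$, $\ell$ and $U$.

**Definition (Variational code).** An *architecture* is a measurable map $w\mapsto F_w$ from weights to predictors. Given a prior $p$ and a posterior $q$, the variational code length, or negative evidence lower bound, is
$$V_S(q)=\mathrm{KL}(q\|p)+\mathbb E_{w\sim q}L_S(F_w).$$

Let $p$ be a product of Gaussians. A *diagonal* posterior is any product of Gaussians. A *shift* posterior is a translate of $p$. If $p=\mathcal N(0,I)$ and $q$ has means $\theta_i$ and variances $v_i$, then
$$\mathrm{KL}(q\|p)=\tfrac12\sum_i\big(\theta_i^2+v_i-1-\ln v_i\big).\tag{1}$$

**Definition (Redundancy).** For either family of posteriors,
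$$\rho_n=\max_{S\text{ of size }n}\Big[\inf_qV_S(q)-C(S)\Big].$$

## 5. Limits of Gaussian Posteriors

We start with the lower bounds, which allow the architecture and the prior to depend on $n$. By translating and rescaling the weights, we may take $p=\mathcal N(0,I)$. Subtracting $\ell(y,o_y)$ from $\ell(y,\cdot)$ changes $V_S$ and $C(S)$ equally. So in this section we assume
$$\ell\ge0,\qquad\ell(y,o_y)=0,\qquad\ell(0,o)+\ell(1,o)\ge\beta.$$

**Proposition 2 (Learned variances).** *Every architecture has $\rho_n^{\rm diag}\ge(\frac12-o(1))\ln\ln n$.*

*Proof.* Let $S_0$ and $S_1$ repeat one fixed input $x$ with labels 0 and 1, respectively. Both have $C(S_y)=O(1)$. Hence there are diagonal posteriors $q,q'$ with $V_{S_0}(q),V_{S_1}(q')\le\Delta$, where $\Delta=\rho_n^{\rm diag}+O(1)$.

Let $E=\{w:\ell(0,F_w(x))\ge\beta/2\}$. By Markov's inequality, $q(E)$ and $q'(E^c)$ are at most $2\Delta/(\beta n)$. Applying Cauchy–Schwarz on $E$ and on $E^c$ gives
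$$\int\sqrt{qq'}\le\sqrt{8\Delta/(\beta n)}.$$

On the other hand, Gaussian integration gives
$$-\ln\int\sqrt{qq'}=\sum_i\frac{(\theta_i-\theta_i')^2}{4(v_i+v_i')}+\frac12\sum_i\ln\frac{v_i+v_i'}{2\sqrt{v_iv_i'}}.$$
By (1), $\|\theta-\theta'\|^2\le8\Delta$ and every variance is at least $e^{-2\Delta-1}$. The first sum is therefore at most $\Delta e^{2\Delta+1}$. The inequality $\ln\frac{v+v'}2\le\frac{v+v'}2-1$ and (1) bound the second term by $\Delta$. Thus
$$\Delta e^{2\Delta+1}+\Delta\ge\tfrac12\ln\frac{\beta n}{8\Delta},$$
which implies the claim. ∎

**Proposition 3 (Learned means).** *Every architecture with $N$ weights has $\rho_n^{\rm shift}=\Omega(\sqrt{n\log n}+\min\{n,n^2/N\})$.*

*Proof.* The greedy binary code of length $n$ and distance at least $n/4$ has at least $2^{n/6}$ words, since a Hamming ball of radius $n/4$ has at most $2^{0.82n}$ points. Keep its first $2^k$ words, where $k=\lfloor n\min\{1/6,\beta/16\}\rfloor$, and put $\kappa=k\ln2$.

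Let $S_u$ label the binary representations of $1,\dots,n$ by the $u$-th word. A program containing $n,k,u$ has zero loss on $S_u$, so
$$C(S_u)\le\kappa+O(\log n).\tag{2}$$
For $u\ne u'$, every predictor satisfies $L_{S_u}+L_{S_{u'}}\ge\beta n/4$. Hence the events $E_u=\{w:L_{S_u}(F_w)<\beta n/8\}$ are disjoint. Since $\beta n/8\ge2\kappa$, every $q=\mathcal N(\theta,I)$ satisfies
$$V_{S_u}(q)\ge\|\theta\|^2/2+2\kappa\,q(E_u^c).\tag{3}$$

*Part I, Reliability.* Choose $u$ with $p(E_u)\le e^{-\kappa}$, and let $r=\|\theta\|$. Under $q$, the variable $\ln(dq/dp)$ has the law of $r^2/2+rG$, with $G$ standard normal. The part of $E_u$ where this variable is at most $\kappa-\ln n$ has $q$-probability at most $1/n$. Therefore
$$q(E_u^c)\ge\Pr[r^2/2+rG\le\kappa-\ln n]-1/n.$$
For large $n$, the right side is non-increasing in $r$. Put $s=\sqrt{\kappa\ln n}$. At $r^2/2=\kappa\mp s$, the threshold for $G$ is $\pm(1+o(1))\sqrt{(\ln n)/2}$. For large $n$, inequality (3) now gives three cases.

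- If $r^2/2\le\kappa-s$, then $q(E_u^c)\ge3/4$, so $V_{S_u}(q)\ge3\kappa/2$.
- If $|r^2/2-\kappa|\le s$, then $q(E_u^c)\ge n^{-1/3}$, so $V_{S_u}(q)\ge\kappa-s+2\kappa n^{-1/3}$.
- Otherwise, $V_{S_u}(q)\ge r^2/2\ge\kappa+s$.

In each case $V_{S_u}(q)\ge\kappa+s$.

*Part II, Dimension.* Suppose $N$ is finite, and take any shift posteriors $q_u$. Let $e$ and $\epsilon$ be the averages over $u$ of $\|\theta_u\|^2/2$ and $q_u(E_u^c)$. Draw $u$ uniformly and $w\sim q_u$. Fano's inequality and the Gaussian maximum-entropy bound (Cover & Thomas, 2006) give
$$(1-\epsilon)\kappa-\ln2\le I(u;w)\le\psi(e):=\tfrac N2\ln(1+2e/N).$$
Put $\kappa'=\kappa-\ln2$. By (3), the average of $V_{S_u}(q_u)$ is at least $e+2\max\{\kappa'-\psi(e),0\}$.

If $e\le\kappa'/2$, this is at least $3\kappa'/2$, because $\psi(e)\le e$. Otherwise, since $e-\psi(e)$ is increasing, it is at least
$$\kappa'+\kappa'/2-\psi(\kappa'/2)=\kappa'+\Omega(\min\{n,n^2/N\}).$$
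Take the larger of the bounds from the two parts and subtract (2). ∎

## 6. Posteriors from Programs

For the upper bounds, we turn a program into a posterior whose samples execute it with high probability. We first build a controller that tolerates noise, and then use it to read a string from the table.

### 6.1 Computing with Noisy Weights

A *probe machine* is a Turing machine with a one-sided tape, each of whose cells has two writable flags, *boost* and *mark*. With its head at cell 0, it may emit a bit, halt, or *probe*. A probe selects a cell, called the *winner*, and reports whether that cell is marked. In our simulation, the third attention head selects the winner.

**Proposition 4 (Robust universality).** *For every probe machine, there are widths, constants $c_0,\delta_0>0$, and controllers $\theta(\lambda)$ for $\lambda\ge0$, with $\|\theta(\lambda)\|^2\le c_0(1+\lambda^2)$ and the following property.*

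*Suppose each controller weight is within $\delta\le\delta_0$ of its value in $\theta(\lambda)$. Then, for every table and input, the Transformer simulates the machine step by step. The winner of each probe maximizes*
$$P(i)+\lambda^2\,\mathbf 1[i\text{ is boosted}]+e_i$$
*over the current context, where the errors may vary between probes and satisfy*
$$|e_i|\le c_0(1+\lambda)^2\,\delta\,(\lambda+\delta).\tag{4}$$

The noiseless update is constant near each valid configuration, so it erases the errors of the previous step. The tolerance $\delta_0$ is therefore independent of the running time. Appendix A gives the proof.

### 6.2 Encoding Strings in Spikes

Fix integers $m\ge4$ and $t\ge1$, and put $M=2^m$.

**The outer code.** Choose words of $\{0,\dots,M-1\}^t$ greedily in lexicographic order, keeping all Hamming distances greater than $2t/m$. Each chosen word excludes at most $2^tM^{2t/m}=2^{3t}$ words. We can thus assign a codeword to each string of $t(m-3)$ bits, and nearest-codeword decoding corrects up to $t/m$ wrong symbols. A program $\pi$ with $|\pi|<t(m-3)$ is encoded after padding it to $\pi10\cdots0$.

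**The table.** We measure table entries in units of $\sigma$. Let $z>1$ and $a>0$ be parameters, and put $H=1+m+t$. The means are as follows.

- The *header* has mean $4z$ at position 1 and mean $8z$ at positions $1+m$ and $H$.
- For $1\le s\le t$, *block* $s$ consists of the positions $H+sM+\{0,\dots,M-1\}$. It has one *spike*, of mean $a$, at the offset given by the $s$-th symbol of the codeword.
- All other means are zero.

This layout fits whenever $R\ge H+(t+1)M$.

**The reader.** One fixed probe machine handles all $m$, $t$ and $\pi$. It keeps the input on a separate track and works in three phases.

1. For $i=2,3,\dots$, it boosts exactly the cells $\{1,i\}$, marks only $i$, and probes. It stops at the second positive answer and computes $m$ and $t$ from the two positions.
2. For each block, it boosts exactly that block and makes $m$ probes. In the $j$-th probe, it marks the cells whose offset in the block has $j$-th bit equal to one. The answers form one symbol.
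3. It decodes the $t$ symbols, removes the padding, and runs $U(\pi,x)$.

If a block's spike wins all $m$ probes, its symbol is read correctly.

With correct answers, Phase 1 takes $\mathrm{poly}(m+t)$ steps. Phase 2 consists of $O(mt)$ sweeps over $O(tM)$ cells. The machine carries its $\mathrm{poly}(m+t)$ bits of workspace along the tape, so this phase takes $M\cdot\mathrm{poly}(m+t)$ steps. The context grows by one cell per step. Hence there is an integer constant $c_1$ such that, for $m,t\le n^2$ and $|x|\le n^\alpha$,
$$\text{the context has at most } n^{c_1}\text{ cells in Phase 1 and } Mn^{c_1}\text{ cells in Phase 2.}\tag{5}$$
From now on, the widths are those that Proposition 4 gives for this reader.

### 6.3 Encoding Programs in Posteriors

**Proposition 5 (Program → Posterior).** *Let $\pi$ be a program with $k:=|\pi|+1=O(n)$, and let $c_2$ be a sufficiently large constant. In each case below, there is a posterior $q$ such that, with probability $1-O(1/n)$, we have $F_w(x)=U(\pi,x)$ for all $|x|\le n^\alpha$.*

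- **(a)** *If $\sigma=1$ and $R\ge2^kn^{c_2}$, then $q$ is diagonal and*
$$\mathrm{KL}(q\|p)\le k\ln2+O(\log n).$$
- **(b)** *If $\sigma=(\ln n)^{-2}$ and $R\ge2^kn^{c_2}$, then $q$ is a shift and*
$$\mathrm{KL}(q\|p)\le k\ln2+O\big(\sqrt{k\log n}+\log^4n\big).$$
- **(c)** *If $\sigma=(\ln n)^{-2}$ and $R\ge c_2n2^m$ for an integer $4\le m\le\log_2n$, then $q$ is a shift and*
$$\mathrm{KL}(q\|p)\le\Big(1+O\big(\sqrt{(\log m)/m}\big)\Big)k\ln2+O(\log^4n).$$

*Proof.* Assume that $n$ is large. Put
$$z=\sqrt{2(c_1+2)\ln n},\qquad\lambda^2=12z\sigma.$$
The posterior mean consists of the controller $\theta(\lambda)$ and the table of Section 6.2. In (b) and (c), all standard deviations equal $\sigma$. In (a), the controller and the spike have standard deviation $n^{-2}$, and the remaining entries have standard deviation 1.

*Part I, Controller and Header.* Consider the controller weights, the spikes, and the table entries at positions $0,\dots,n^{c_1+1}$. Each deviates from its mean by more than $z$ standard deviations with probability at most $2n^{-c_1-2}$. We will have $t=O(n)$, so with probability $1-O(1/n)$ none does. We work on this event.

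Let $\eta$ be the right side of (4) divided by $\sigma$. In (a), we have $\delta=zn^{-2}$, so $\eta\le1/n$. In (b) and (c), we have $\delta=z\sigma$ and $\lambda=O(\log^{-3/4}n)$, so $\eta=O(\log^{-1/4}n)\le1$. In all cases $\delta\le\delta_0$.

In units of $\sigma$, boosting adds $12z$ to a score. Suppose the context has at most $n^{c_1+1}$ cells and all table means in it are at most $8z$. Then boosted cells score at least $11z-\eta$, and other cells score at most $9z+\eta$. So the winner is boosted.

Moreover, entry 1 lies in $[3z,5z]$. Each entry $i\in\{2,\dots,H\}$ lies in $[7z,9z]$ if $i\in\{1+m,H\}$, and in $[-z,z]$ otherwise. By (5) and induction on the probes, Phase 1 is correct as long as no spike of mean greater than $8z$ lies among the first $n^{c_1}$ cells.

By (1), the header contributes $72z^2=O(\log n)$ to the divergence. The controller contributes $O(\log n)$ in (a), and $O(\sigma^{-2})=O(\log^4n)$ in (b) and (c).

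*Part II, One Spike.* For (a) and (b), take $t=1$ and $m=k+3+\lceil c_1\log_2n\rceil$. The layout fits, and the block starts beyond position $n^{c_1}$. So Phase 1 is correct. Put
$$\tau=\sqrt{2\ln(Mn^{c_1+1})},\qquad\text{so that}\qquad\tau^2/2=k\ln2+O(\log n).$$
With probability at least $1-1/n$, all zero-mean entries among the first $Mn^{c_1}$ positions are at most $\tau$. The header entries are at most $9z$ and are not boosted in Phase 2. By (5), the spike then wins every probe of that phase, provided its value exceeds $\tau+2\eta$.

In (a), choose $a=\tau+4/n$. The spike is at least $a-zn^{-2}>\tau+2\eta$. It contributes $a^2/2+O(\log n)=k\ln2+O(\log n)$ to the divergence.

In (b), choose $a=\tau+z+3$. The spike is at least $\tau+3>\tau+2\eta$. It contributes $a^2/2=k\ln2+O(\sqrt{k\log n}+\log n)$.

*Part III, Many Spikes.* For (c), take
$$t=\Big\lceil\frac k{m-3}\Big\rceil+\lceil6m\ln n\rceil,\qquad g=\sqrt{2\ln(4m)},\qquad\tau=\sqrt{2\ln M+g^2},\qquad a=\tau+g+3.$$
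Then $t=O(n)$ and the layout fits. Since $M\le n$ and $a\le8z$, Part I shows that Phase 1 is correct and that all winners in Phase 2 are boosted.

Call a block *bad* if its spike is below $a-g$ or one of its other entries exceeds $\tau$. In every other block, the spike leads by at least $3>2\eta$, so the symbol is read correctly. Under $q$, blocks are bad independently, each with probability at most
$$e^{-g^2/2}+Me^{-\tau^2/2}=\frac1{2m}.$$
By Chernoff's bound, more than $t/m$ blocks are bad with probability at most $e^{-t/(6m)}\le1/n$. Otherwise, the outer code recovers $\pi$.

The spikes contribute
$$\frac{ta^2}2=t\Big(m\ln2+O\big(\sqrt{m\log m}\big)\Big)\le\Big(1+O\big(\sqrt{(\log m)/m}\big)\Big)k\ln2+O(\log^3n).$$

None of the events used in the three parts depends on $x$, so the conclusion holds for all $|x|\le n^\alpha$ at once. ∎

## 7. Variational Code Length and Kolmogorov Complexity

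We can now combine the two directions.

*Proof of Theorem 1.* Given $S$, let $f$ attain $C(S)$ and let $\pi$ be a shortest program for $f$. A constant predictor shows that $C(S)\le Bn+O(1)$, so $|\pi|=O(n)$. Take the posterior $q$ from Proposition 5. Since $L_S\le Bn$, its failure event adds only $O(1)$ to the expected loss. Hence
$$V_S(q)-C(S)\le\mathrm{KL}(q\|p)-|\pi|\ln2+O(1).$$
This proves (a) and (b). For (c), use $m=\lfloor\log_2\min\{n,R/(c_2n)\}\rfloor$, which tends to infinity. The converse bounds are Propositions 2 and 3. ∎

## 8. Generalization Bounds

The variational code length also certifies generalization. Let $\mathcal D$ be a distribution over examples with $|x|\le n^\alpha$, let $L_{\mathcal D}(f)=\mathbb E_{\mathcal D}\,\ell(y,f(x))$, and put $c_B=(1-e^{-B})/B$. The following is a standard PAC-Bayes inequality (Catoni, 2007).

**Proposition 6.** *With probability at least $1-\epsilon$ over $S\sim\mathcal D^n$, every posterior satisfies*
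$$\mathbb E_{w\sim q}L_{\mathcal D}(F_w)\le\frac{V_S(q)+\ln(1/\epsilon)}{c_Bn}.$$

*Proof.* Convexity gives $e^{-\ell}\le1-c_B\ell$, so $\mathbb E_S\mathbb E_p\exp(c_BnL_{\mathcal D}-L_S)\le1$. Apply Markov's inequality and the change-of-measure bound $\mathbb E_q\phi\le\mathrm{KL}(q\|p)+\ln\mathbb E_pe^\phi$. ∎

With the prior $2^{-K(f)}$ and point-mass posteriors, the same argument gives the universal Occam bound, which has $C(S)$ in place of $V_S(q)$. By Theorem 1(a), the best Gaussian certificate exceeds it by only $O((\log n)/n)$, on every sample.

## 9. Variational, Bayesian and Prequential Codes

We return to the question of Blier and Ollivier. A *source* $\mu$ is a distribution with rational probabilities over datasets of size $n$. Let $K(\mu)$ be the length of the shortest program printing it. For a prior $\nu$ over predictors, the exact Bayesian code length is $-\ln Z_\nu(S)$, where $Z_\nu(S)=\mathbb E_{f\sim\nu}e^{-L_S(f)}$.

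**Lemma 7 (Bayesian code → Program).** *For every source $\mu$ and every prior $\nu$,*
$$\mathbb E_\mu C(S)\le\mathbb E_\mu[-\ln Z_\nu(S)]+K(\mu)\ln2+O(\log n).$$

The proof names a predictor by its index in a random list, as in Havasi et al. (2019). It describes the list by exhaustive search, as in Manoj & Srebro (2023).

*Proof.* Restrict predictors to inputs of length at most $n^\alpha$, so that they are finite tables. Draw $g_1,g_2,\dots$ independently from $\nu$, and fix $S$. Splitting $Z_\nu(S)$ according to $\lceil L_S\rceil$ shows that some integer $h$ satisfies
$$\nu(L_S\le h)\,e^{-h}\ge\frac{Z_\nu(S)}{e(Bn+2)}.$$
The first index $j$ with $L_S(g_j)\le h$ has mean $1/\nu(L_S\le h)$. Jensen's inequality gives
$$\mathbb E\min_j\,[\ln j+L_S(g_j)]\le-\ln Z_\nu(S)+\ln(Bn+2)+1.$$
The minimum is always attained at some $j\le e^{Bn}$, by comparison with $j=1$. Averaging over $S$, we see that some finite list satisfies
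$$\mathbb E_\mu\min_j\,[\ln j+L_S(g_j)]<r:=\big\lfloor\mathbb E_\mu[-\ln Z_\nu(S)]+\ln(Bn+2)\big\rfloor+2.$$

Given $\mu$ and the integer $r=O(n)$, a program can find such a list. It tests all finite lists in parallel at increasing precision, which terminates because the inequality is strict. For $j\le e^{Bn}$, the members of this list have
$$K(g_j)\le K(\mu)+\log_2j+O(\log n).$$
Substituting in the definition of $C(S)$ proves the lemma. ∎

**Corollary 8.** *Consider any network and posterior family from Theorem 1, with redundancy $\rho_n$. For a source $\mu$, put $\Delta=\rho_n+K(\mu)\ln2+O(\log n)$.*

1. *The true posterior $p(dw\mid S)\propto e^{-L_S(F_w)}p(dw)$ satisfies*
$$\mathbb E_\mu\inf_q\mathrm{KL}\big(q\,\|\,p(\cdot\mid S)\big)\le\Delta.$$
2. *Use the clipped log loss. Suppose $\mu$ draws a teacher with well-formed outputs, draws the inputs independently of the teacher, and draws the labels independently from the teacher's probabilities. Then every code for the labels given the inputs, with length $\Lambda(S)$ in nats, satisfies*
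$$\mathbb E_\mu\inf_qV_S(q)\le\mathbb E_\mu\Lambda(S)+\Delta.$$

*Proof.* Lemma 7 gives $\mathbb E_\mu\inf_qV_S(q)\le\mathbb E_\mu[-\ln Z_\nu(S)]+\Delta$ for every $\nu$.

For the first claim, let $\nu$ be the law of $F_w$ under $p$, and use the identity $V_S(q)=-\ln Z_\nu(S)+\mathrm{KL}(q\|p(\cdot\mid S))$.

For the second, let $\nu$ be the law of the teacher. Then $Z_\nu(S)$ is the conditional probability of the labels given the inputs. So $\mathbb E_\mu[-\ln Z_\nu(S)]$ is their conditional entropy, which is at most $\mathbb E_\mu\Lambda(S)$. ∎

The term $K(\mu)$ pays for the rule that samples the teacher, not for the teacher itself. For example, a perceptron with $n$ uniformly random sign weights, uniform binary inputs and a fixed rational noise rate gives $K(\mu)=O(\log n)$. In the setting of Theorem 1(a), both gaps are then $O(\log n)$.

## 10. Spikes in Dense Matrices

Does efficient compression depend on a long table of position biases? To leading order, it does not. The spikes can also live in an ordinary square weight matrix.

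A *looped threshold network* of width $d$ has states $X_j\in\{0,1\}^d$ for $j\ge0$, with $X_{-1}=0$. It repeats one convolutional layer,
$$X_j^+=\mathbf 1\big[\mathbf W_-X_{j-1}+\mathbf W_0X_j+\mathbf W_+X_{j+1}+\mathbf b>0\big].$$
Initially, the cells contain $\mathtt{BOS}\;x\;\mathtt{EOS}\;\mathtt{EOS}\cdots$, with tokens represented by four fixed basis vectors. Three other coordinates of $X_0$ signal emit 0, emit 1, and halt. The first active one determines the action, and the network waits if none is active.

**Proposition 9.** *If $d^2/n\to\infty$ and $(d\log n)/n\to0$, then the looped threshold network has $\rho_n^{\rm shift}=o(n)$ under the prior $\mathcal N(0,\sigma^2I)$, for every $\sigma>0$.*

Appendix B gives the proof. By Proposition 3, the condition $d^2/n\to\infty$ is necessary. The proof of Corollary 8 applies unchanged, so both gaps are $o(n)$ whenever $K(\mu)=o(n)$.

## 11. Discussion

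We have shown that independent Gaussian weights suffice for universal compression in looped networks. In the setting of Corollary 8, the mean-field approximation and the Bayesian code together lose only lower-order terms. Any remaining gap of order $n$ on a simple source must come from optimization.

The results also give overparameterization a precise role. For shift posteriors, the objective is
$$\mathbb E_{\xi\sim\mathcal N(0,I)}L_S(F_{\theta+\sigma\xi})+\frac{\|\theta\|^2}{2\sigma^2}.$$
Its redundancy per example can vanish exactly when the number of weights per example diverges. In our construction, the extra weights remain at the prior. They help because each is a location where a spike could have been.

## Limitations & Future Work

We give no method for finding the optimal posterior. The decoder may take exponential time, and parts (a) and (b) of Theorem 1 use exponentially many weights. The optimal redundancy with learned variances remains between $\log\log n$ and $\log n$, and we do not determine the optimal rate at polynomial size. Our comparison with prequential codes holds in expectation. Some restriction is necessary, since sorting randomly labelled examples by label shortens a suitable prequential code without changing $V_S$. Finally, the corresponding question for feedforward networks remains open.

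## Appendix A. A looped Transformer that tolerates weight noise

We prove Proposition 4.

**Machine convention.** Let $\Gamma$ be the finite set of cell states. A state records the tape symbol, the two flags, whether the cell is leftmost, and the machine state if the head is present. We add a state *new*, which represents a blank cell at the right end of the context.

One machine step is a rule $\varphi:\Gamma^4\to\Gamma$. Its arguments are the states of the cell, its left neighbor, its right neighbor, and the winner. The leftmost cell ignores the second argument. A *new* cell ignores the third and updates as an ordinary blank cell with a blank right neighbor. The fourth argument is used only by cell 0 during a probe. The head moves by at most one cell per step, so it never leaves the growing context.

**State and explicit weights.** The residual stream has four blocks of $|\Gamma|$ coordinates. Let $\mathbf e(\gamma)$ be the one-hot vector of $\gamma$ in the first block, with zeros elsewhere. Embed $\mathtt{BOS}$ and the input bits as their initial cell states. Embed $\mathtt{EOS}$ and $\mathtt{EXT}$ as *new*.

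For $h=1,2,3$, let $\mathbf O_h\mathbf V_h$ copy the first block to block $h+1$. Heads 1 and 2 have zero key and query matrices. Their only non-zero biases are $P_1(-1)=P_2(1)=1$. In head 3, only the first key and query rows are non-zero. They compute
$$\lambda\sum_{\gamma\text{ boosted}}X_\gamma\qquad\text{and}\qquad\lambda\sum_{\gamma\in\Gamma}X_\gamma,$$
respectively, using the first block.

For each residual coordinate $y$, two MLP units add $-\mathrm{ReLU}(y)+\mathrm{ReLU}(-y)=-y$ to that coordinate. This cancels the residual connection. For each tuple $\boldsymbol\gamma\in\Gamma^4$, let $s_{\boldsymbol\gamma}$ be the sum of its four coordinates, one from each block. Two further units add
$$\big[\mathrm{ReLU}(2s_{\boldsymbol\gamma}-6.5)-\mathrm{ReLU}(2s_{\boldsymbol\gamma}-7.5)\big]\,\mathbf e(\varphi(\boldsymbol\gamma)).$$
The readout gives score 1 to the action prescribed by the state of cell 0, and score 0 to the other actions. All unspecified weights are zero. Hence $\|\theta(\lambda)\|^2=O(1+\lambda^2)$.

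**Why errors do not accumulate.** Let $\Psi$ be the map that computes $X_j^+$ from $X_j$ and the three selected vectors. Suppose these four vectors are within $1/32$ of valid encodings in the maximum norm. Then each $s_{\boldsymbol\gamma}$ has error at most $7/32$. It therefore exceeds $3.75$ for the correct tuple and is below $3.25$ for all others. So the noiseless map $\Psi$ returns exactly $\mathbf e(\varphi(\boldsymbol\gamma))$ for the correct tuple.

The map $\Psi$ involves neither keys, queries nor position biases, so it does not depend on $\lambda$. It is Lipschitz in its weights, uniformly over inputs of maximum norm at most 2 and perturbations of size at most 1. Let $c'\ge1$ be a Lipschitz constant for the maximum norms, and take $\delta_0\le1/(32c')$.

We claim that, at every step, every position $j$ is within $c'\delta$ of the encoding of its simulated state. This holds for fresh embeddings. Suppose it holds before a step. The scores of heads 1 and 2 differ from their noiseless values by $O(\delta)$. For small $\delta_0$, these heads therefore select the correct neighbors whenever the neighbors exist. Any other selection is either ignored by $\varphi$ or is the winner of a probe. The noiseless $\Psi$ gives the correct next state exactly, so the perturbed $\Psi$ is within $c'\delta$ of it. This proves the claim. The readout scores have error $O(\delta)$, so the actions are also correct for small $\delta_0$.

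**Probe scores.** By the claim, the first key coordinate of head 3 at position $i$ is $\lambda\mathbf 1[i\text{ is boosted}]+O((1+\lambda)\delta)$. The first query coordinate at position 0 is $\lambda+O((1+\lambda)\delta)$. All other key and query coordinates are $O(\delta)$. Multiplying gives (4). ∎

## Appendix B. A threshold network that reads its own noisy weights

We prove Proposition 9 with a noise-tolerant version of the row-and-column reader of Mușat (2026). Threshold units are invariant under positive rescaling, so we take $\sigma=1$. Let $\pi$ be a shortest program for a minimizer of $C(S)$, let $k=|\pi|+1=O(n)$, and put $b=\lfloor d/5\rfloor$.

**The stored matrix.** Let $M=2^m$ and $t=\lceil k/(m-3)\rceil$. Since $b^2/n\to\infty$, we can let $m\to\infty$ slowly enough that $(b-1)\lfloor b/M\rfloor\ge t$ for all datasets. Put
$$z=\sqrt{8\ln n},\qquad A=40z,\qquad g=m^{1/4},\qquad\tau=\sqrt{2\ln M+g^2},\qquad a=\tau+3g+1.$$
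For large $n$, we have $a\le2z$.

Define a $b\times b$ matrix $\Theta$ as follows. Its first row begins with an $O(\log n)$-bit self-delimiting code for $(b,m,t)$, written with entries $\pm A/2$. The other rows hold $t$ blocks of $M$ entries, filled in order, with each block inside one row. Each block has one spike of height $a$, placed according to the outer code of Section 6.2. All other entries are zero.

**The pointers.** Use column units $c_1,\dots,c_b$ and row units $r_i',r_i''$ for $i\le b$. Write $r_i=r_i'+r_i''$. The updates are
$$c_1^+=c_b\vee\mathtt{BOS},\qquad c_{j+1}^+=c_j,$$
$$(r_1')^+=\mathtt{BOS},\qquad(r_{i+1}')^+=r_i\wedge c_b,\qquad(r_i'')^+=r_i\wedge\neg c_b.$$
Token units and unused units have bias $-1/2$ and no incoming weights, so they are off after time 0. Thus the pointers run only in cell 0, where $r_i=c_j=1$ at time $(i-1)b+j$. After time $b^2$, all row units remain off.

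The read units $v_1,\dots,v_b$ have mean weights given by
$$v_i^+=\mathbf 1\Big[\sum_j\Theta_{ij}c_j+A(r_i-1)-(\tau+g)>0\Big].$$
Their sum supplies cell 0 with one bit per step.

**The fixed interpreter.** A fixed cellular automaton receives this stream. Each bit travels right at unit speed and settles in the first cell whose storage track is empty. On another track, a Turing machine reads the stored bits, waiting at any cell that is not yet filled. It skips the two initial zeros and reads $(b,m,t)$. From each block it takes the offset of the first 1, or zero if there is none. It then decodes $\pi$ and runs $U(\pi,x)$.

We implement the automaton by the method of Minsky (1967). There is one unit for each combination of left, own and right state with a stream bit. The indicator of a state is the sum of the units whose combination leads to that state, plus any token unit that initializes it. A missing left neighbor is treated as an extra state, whose indicator is one minus the sum of the others. Each unit computes the conjunction of four such linear indicators. The output units copy the indicators of the emitting and halting states.

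All units except the $v_i$ now have bounded integer weights and bounded half-integer biases, with $O(d)$ non-zero values in total. Multiply these values by $A$. Together with the read units, they form the posterior mean $\theta$, and
$$\frac{\|\theta\|^2}2=\frac{ta^2}2+O(dA^2)\le k\ln2+o(n).$$

**Why the reader works.** With probability $1-o(1)$, all $3d^2+d$ noise variables have magnitude at most $z$. We argue by induction on time. In a correct configuration, each cell has at most five active units. So the noise in any pre-activation is at most $16z<A/2$. Every unit other than the $v_i$ therefore updates correctly, and $v_i^+=0$ whenever $r_i=0$. This preserves the bound on active units. The header is also read correctly, since $16z+\tau+g<A/2$.

Now let $i\ge2$ and $r_i=c_j=1$. The pre-activation of $v_i$ is
$$\Theta_{ij}+\xi_{ij}+\zeta-(\tau+g),$$
where $\xi_{ij}$ is the noise on the weight from $c_j$. The term $\zeta$ collects the noise on the bias and on the weights from the other active units. These units lie in a fixed set of constant size: $r_i',r_i'',v_{i-1},v_i$ in cell 0, and the interpreter's units in cells 0 and 1. Hence $|\zeta|\le\zeta_i$, where $\zeta_i$ is a sum of $O(1)$ absolute standard Gaussians that does not depend on $j$ or on the input.

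A block in row $i$ is thus read correctly if $\zeta_i\le g$, the noise on its spike is at least $-g$, and the noise on its other entries is at most $\tau$. These conditions fail with probability $e^{-\Omega(g^2)}=o(1/m)$. By Markov's inequality, at most $t/m$ blocks fail, with probability $1-o(1)$. The outer code then recovers $\pi$ on every input.

The failure events add $o(1)\cdot Bn$ to the expected loss. Therefore $V_S(\mathcal N(\theta,I))\le C(S)+o(n)$, uniformly in $S$. ∎
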